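\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Nzero}{\mathcal N_0}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sX}{\mathsf X}

\title{A Square-Root Proof of the Quantum Readout Bound\\ for Normalized Linear Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a positive function $q$ is stored in the amplitudes of a quantum state, the average $\int\phi q\,\mathrm d\nu/\int q\,\mathrm d\nu$ must be recovered from statistics that are quadratic in $q$. Vence-Nogueira proved that, near a reference state with susceptibility $\chi_0$, reaching error $\varepsilon$ with failure probability $\beta$ takes $\Theta(\chi_0\varepsilon^{-2}\log(1/\beta))$ copies. We give a simpler proof with the same hypotheses and the same explicit constants. The average depends on the state through one complex number $\zeta$, and the susceptibility is the squared length of its gradient. Two fixed Pauli measurements estimate $\zeta^2$, and a complex square root then recovers $\zeta$ up to sign, with mean squared error at most $2/n$ from $2n$ copies of any input. This replaces the analysis of a quotient of sample means. For the lower bound we keep the original pair of states, and check both its admissibility and its fidelity with one inequality.
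\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum solver for a linear system or a differential equation typically delivers its solution $q$ as the state $q/\norm q_2$. If $q$ is a density, the user may want only a weighted average
\begin{equation}\label{eq:target}
 F_\phi(q)=\frac{\int\phi q\,\mathrm d\nu}{\int q\,\mathrm d\nu},
\end{equation}
such as the share of the mass that lies in a given region. Vence-Nogueira~\cite[Theorem~1]{vn} determined how many copies of the state this requires, uniformly over a neighborhood of a reference solution. The answer is proportional to a condition number $\chi$, called the susceptibility. This paper gives a simpler proof of that theorem.

\subsection{Where does the difficulty come from?}
The target is a ratio of two amplitudes, and the denominator $\kappa$ can be arbitrarily small. The proof in~\cite{vn} divides one sample mean by another, whose expectation is $\kappa^2$. It first bounds the probability that the random denominator is too small. On the complementary event it linearizes the quotient and bounds a truncated second moment. The resulting failure bound has two terms, both depending on the unknown state. It is then made uniform by comparing the denominator, the target and the susceptibility, in turn, with their reference values.

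\subsection{What the square root changes}
We estimate the two amplitudes themselves, as the real and imaginary parts of a complex number $\zeta$. Two Pauli measurements, repeated $n$ times each, estimate $\zeta^2$ with error of order $\abs\zeta/\sqrt n$. Taking a square root divides this error by at least $\abs\zeta$, however large the error is. The two factors of $\abs\zeta$ cancel, which leaves a bound that does not depend on the state and has no exceptional event. The sign lost in the square root does not affect the ratio. What remains is deterministic: one bound on the gradient of a function of two real variables over a disc.

Section~\ref{sec:model} introduces $\zeta$, and Section~\ref{sec:copies} states the theorem and describes the estimator. Appendix~\ref{app:main} contains the complete proof. Its only outside ingredients are the inequalities of Markov, Hoeffding and Helstrom, and it assumes no result of~\cite{vn}. Appendix~\ref{app:variants} proves two variants that the theorem does not need.

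\subsection{Relation to prior work}
The only earlier proof of the theorem that we know is the one in~\cite{vn}. We retain from it the two-dimensional subspace, one of the two measurements, the use of a median, and the hard pair together with the computation of its target gap. Our formula for $\chi$ is equivalent to one used for adaptive budgets in~\cite[Section~4]{vn}. Later readout analyses treat other outputs, namely components of the solution vector~\cite{baglio} and regional sums of squared amplitudes~\cite{bkw}.

Square roots are a classical way to stabilize the variance of counts~\cite{anscombe}. In pure-state tomography, square roots of frequencies estimate the moduli of amplitudes, and further interference measurements supply signs or phases~\cite{kp,acgn}. In particular, van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite[Section~4.3]{acgn} estimate all amplitudes up to a global phase at an inverse-square copy cost, with logarithmic factors in the dimension. Our Lemma~\ref{lem:root} is a statement of this kind for two real amplitudes, where one complex square root gives the moduli and the relative sign together.

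Its ingredients are also familiar. Two Pauli measurements are a standard way to locate a qubit on a great circle of the Bloch sphere~\cite{bagan}. Averaging doubled angles and halving the result is the usual treatment of axial data~\cite{mj}. Inequality~\eqref{eq:root} is a scalar analogue of the bounds that recover a factor from its outer product in low-rank estimation~\cite{tu}. What we add is the observation that these devices reduce the upper bound of~\cite{vn}, constants included, to a few lines.

\section{The experiment and its planar coordinate}\label{sec:model}

Let $(\Omega,\nu)$ have total measure $0<W<\infty$, with $L^2(\nu)$ separable, and fix a known real measurable $\phi$ with $\abs\phi\leq1$. An \emph{input} is a function $q\in L^2(\nu)$ that is positive almost everywhere. Norms and inner products are those of $L^2(\nu)$, and logarithms are natural. With the constant unit vector $v=1/\sqrt W$, put
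\begin{equation}\label{eq:model}
 x_q=\frac q{\norm q},\qquad
 \kappa=\ip v{x_q},\qquad
 \mu=F_\phi(q)=\frac{\ip{\phi v}q}{\ip vq},\qquad
 \chi=\frac{\norm{(\phi-\mu)v}^2}{\kappa^2}.
\end{equation}
Then $0<\kappa\leq1$, and $\chi$ is the susceptibility of~\cite{vn}.\footnote{That paper also writes $\chi$ as a supremum. With $d=(\phi-\mu)v/\kappa$, it is the supremum of $\ip d{hx_q}^2/\norm{(hx_q)^\perp}^2$ over bounded real $h$ with nonzero denominator, where $\perp$ denotes the component orthogonal to $x_q$. This equals $\norm d^2$, because $d\perp x_q$ and the vectors $hx_q$ are dense in real $L^2(\nu)$.}

A \emph{protocol with budget $k$} is a POVM with a real outcome $T$, applied to $k$ copies of the pure state $x_q$ in the complexified space. This includes collective, adaptive and randomized procedures, as well as those that leave some copies unused.

If $\phi$ is constant almost everywhere, then $\chi=0$ for every input. We exclude this case and write
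\begin{equation}\label{eq:plane}
 \phi v=av+\sigma e,\qquad \sigma>0,
\end{equation}
where $e$ is a real unit vector orthogonal to $v$. The data $a,\sigma,e$ depend only on $\nu$ and $\phi$. Define the \emph{planar coordinate} $\zeta$ of an input, and a real function $g$ on $\mathbb C=\mathbb R^2$, by
\begin{equation}\label{eq:zeta}
 \zeta=\ip v{x_q}+i\ip e{x_q}=\kappa+i\lambda,\qquad
 g(z)=a+\sigma\,\frac{\im z}{\re z}.
\end{equation}
On the imaginary axis we set $g=a$, so that $g(-z)=g(z)$ everywhere. Off that axis,
\begin{equation}\label{eq:gradient}
 \abs{\nabla g(z)}=\frac{\sigma\abs z}{(\re z)^2}.
\end{equation}

\begin{proposition}[Planar form]\label{prop:planar}
Every input satisfies $F_\phi(q)=g(\zeta)$ and $\sqrt\chi=\abs{\nabla g(\zeta)}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:plane}, $\mu=a+\sigma\lambda/\kappa$. Hence $(\phi-\mu)v=(\sigma/\kappa)(\kappa e-\lambda v)$, which has norm $\sigma\abs\zeta/\kappa$.
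\end{proof}

\section{The local copy bound}\label{sec:copies}

Fix a reference input $q_0$, and denote its quantities by $x_0,\kappa_0,\mu_0,\chi_0,\zeta_0$. Let
\[
 \Nzero=\{\text{inputs }q:\norm{x_q-x_0}\leq\kappa_0/4\}.
\]
Write $K^*(\varepsilon,\beta;\Nzero)$ for the least budget of a protocol that satisfies $\PP_q[\abs{T-F_\phi(q)}>\varepsilon]\leq\beta$ for all $q\in\Nzero$.

\begin{theorem}[Local minimax copy complexity; Vence-Nogueira~\cite{vn}]\label{thm:main}
Let $\chi_0>0$, $0<\varepsilon\leq\kappa_0\sqrt{\chi_0}/12$ and $0<\beta\leq1/3$. Put $m(1/3)=1$, and $m(\beta)=2\lceil9\log(1/\beta)-\frac12\rceil+1$ for $\beta<1/3$. Then
\begin{equation}\label{eq:main}
 \frac{\chi_0}{9\varepsilon^2}\log\frac1{4\beta(1-\beta)}
 \;\leq\;K^*(\varepsilon,\beta;\Nzero)\;\leq\;
 2m(\beta)\left\lceil\frac{48\chi_0}{\varepsilon^2}\right\rceil .
\end{equation}
In particular $K^*=\Theta(\chi_0\varepsilon^{-2}\log(1/\beta))$, with universal constants. The upper bound is attained by two fixed single-copy measurements. These measurements and the estimator depend only on $\nu$ and $\phi$, and $q_0$ is used only to choose the number of copies.
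\end{theorem}

\subsection{Two Pauli measurements and a square root}
Regard $v,e$ as the basis of a qubit, and take its real Pauli observables
\begin{equation}\label{eq:pauli}
 \sZ=\ket v\bra v-\ket e\bra e,\qquad
 \sX=\ket v\bra e+\ket e\bra v .
\end{equation}
Their outcomes lie in $\{0,\pm1\}$, where $0$ means that the system was found outside the qubit. A \emph{block} measures $\sZ$ on $n$ copies and $\sX$ on $n$ further copies. From the two sample means it forms
\begin{equation}\label{eq:estimator}
 M=\overline{\sZ}+i\,\overline{\sX},\qquad T=g\bigl(\sqrt M\bigr).
\end{equation}
Both square roots give the same $T$, because $g$ is even. Explicitly, $T=a+\sigma\tan(\frac12\arg M)$ whenever $M\notin(-\infty,0]$. Appendix~\ref{app:root} shows that one of the roots is close to $\zeta$, and Appendix~\ref{app:disc} deduces the upper bound.

\subsection{Why the budget cannot be lowered}
The target changes fastest in the direction of $\phi-\mu_0$, but a step in this direction can destroy positivity. Following~\cite{vn}, we add its positive part to $x_0$ to obtain one input, and its negative part to obtain another. Both dominate $x_0$ pointwise. For such functions, the arithmetic--geometric mean inequality bounds the overlap of the normalized states in terms of the distance before normalization. This one bound places the pair in $\Nzero$ and shows that it is hard to distinguish. Appendix~\ref{app:lower} gives the details.

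\subsection{Are the median and the new setting necessary?}
Neither is. The measurements in~\cite{vn} are $C=\sigma\sX/2$ and $D=\ket v\bra v$, so our only change to the experiment is to refine $D$ to $\sZ$. The square-root argument also works without this refinement.

\begin{proposition}[Two variants]\label{prop:variants}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] A single block with $n=\lceil33\chi_0\varepsilon^{-2}\log(4/\beta)\rceil$ has error at most $\varepsilon$ with probability at least $1-\beta$, for every $q\in\Nzero$.
\item[(ii)] The upper bound in~\eqref{eq:main} is attained by a square-root estimator that measures only $C$ and $D$.
\end{enumerate}
\end{proposition}

As $\beta\to0$, part~(i) lowers the coefficient of $\chi_0\varepsilon^{-2}\log(1/\beta)$ in the copy budget from about $1728$ to $66$. The proof is in Appendix~\ref{app:variants}.

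\section{Discussion and conclusions}

The proof separates the statistics of readout from its conditioning. The statistical task is to locate a point of the plane up to sign, and $O(\delta^{-2})$ copies do this to accuracy $\delta$ for every input. The susceptibility enters only afterwards, as the squared slope of the target over that plane, and dictates the choice $\delta\asymp\varepsilon/\sqrt{\chi_0}$. The lower bound shows that positivity does not let a protocol avoid this slope.

The encoding in one complex number relies on the two amplitudes being real. We have not treated the extensions in~\cite{vn} to complex amplitudes, adaptive budgets, retained summaries or coherent access.

\appendix
\section{Proof of Theorem~\ref{thm:main}: The local copy bound}\label{app:main}

\subsection{Estimating the planar coordinate}\label{app:root}

\begin{lemma}[Square-root estimate]\label{lem:root}
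For any input and any $n\geq1$, let $w$ be a square root of $M$ nearest to $\zeta$. Then $\E\abs{w-\zeta}^2\leq2/n$.
\end{lemma}
\begin{proof}
The outcomes of $\sZ$ and $\sX$ have means $\kappa^2-\lambda^2$ and $2\kappa\lambda$, so $\E M=\zeta^2$. Both have second moment $\abs\zeta^2$, since $\sZ^2=\sX^2=\ket v\bra v+\ket e\bra e$. Thus
\[
 \E\abs{M-\zeta^2}^2\leq\frac{2\abs\zeta^2}n .
\]
By the choice of $w$, we have $2\abs\zeta\leq\abs{w+\zeta}+\abs{w-\zeta}\leq2\abs{w+\zeta}$. As $\zeta\neq0$, this gives
\begin{equation}\label{eq:root}
 \abs{w-\zeta}=\frac{\abs{M-\zeta^2}}{\abs{w+\zeta}}\leq\frac{\abs{M-\zeta^2}}{\abs\zeta}.
\end{equation}
Square and take expectations.
\end{proof}

The protocol does not need to know which root is $w$, since $T=g(w)=g(-w)$.

\subsection{Achievability: one gradient bound}\label{app:disc}

Let $B$ be the closed disc of radius $0.3\kappa_0$ about $\zeta_0$. Since $\kappa_0=\re\zeta_0\leq\abs{\zeta_0}$, every $z\in B$ has $\abs z\leq1.3\abs{\zeta_0}$ and $\re z\geq0.7\kappa_0$. By~\eqref{eq:gradient} and Proposition~\ref{prop:planar},
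\[
 \abs{\nabla g}\leq\frac{1.3}{0.7^2}\sqrt{\chi_0}<\sqrt{8\chi_0}\qquad\text{on }B.
\]
Put $\delta=\varepsilon/\sqrt{8\chi_0}$, so that $\delta<\kappa_0/20$. For $q\in\Nzero$ we have $\abs{\zeta-\zeta_0}\leq\norm{x_q-x_0}\leq\kappa_0/4$, so $B$ contains the disc of radius $\delta$ about $\zeta$. The mean value theorem therefore gives
\begin{equation}\label{eq:implication}
 \abs{w-\zeta}\leq\delta\quad\Longrightarrow\quad
 \abs{T-F_\phi(q)}=\abs{g(w)-g(\zeta)}\leq\varepsilon .
\end{equation}
Take $n=\lceil48\chi_0/\varepsilon^2\rceil$. By Lemma~\ref{lem:root} and Markov's inequality, a block of $2n$ copies errs by more than $\varepsilon$ with probability at most
\[
 \frac2{n\delta^2}=\frac{16\chi_0}{n\varepsilon^2}\leq\frac13 .
\]
This settles $\beta=1/3$. For smaller $\beta$, return the median of $m=m(\beta)\geq18\log(1/\beta)$ independent blocks. It fails only if more than half of the blocks fail. By Hoeffding's inequality~\cite{hoeffding}, an average of $m$ independent indicators exceeds its mean by $t$ with probability at most $\exp(-2mt^2)$. With $t=1/6$, the median fails with probability at most $\exp(-m/18)\leq\beta$.

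\subsection{Optimality: one overlap inequality}\label{app:lower}

If $y,y'\in L^2(\nu)$ satisfy $y,y'\geq x_0$ pointwise, then $\ip y{y'}\geq1$, and so
\[
 \norm y\norm{y'}\leq\tfrac12\bigl(\norm y^2+\norm{y'}^2\bigr)
 =\ip y{y'}+\tfrac12\norm{y-y'}^2
 \leq\ip y{y'}\exp\bigl(\tfrac12\norm{y-y'}^2\bigr).
\]
In terms of the normalized states, this reads
\begin{equation}\label{eq:overlap}
 \ip{x_y}{x_{y'}}\geq\exp\bigl(-\tfrac12\norm{y-y'}^2\bigr).
\end{equation}

By~\eqref{eq:model}, $u=(\phi-\mu_0)v/(\kappa_0\sqrt{\chi_0})$ is a unit vector orthogonal to $x_0$. Let $u_\pm=\max(\pm u,0)$, and take the pair of~\cite{vn},
\[
 y_\pm=x_0+su_\pm,\qquad s=\frac{3\varepsilon}{\sqrt{\chi_0}}\leq\frac{\kappa_0}4 .
\]
The three inputs $x_0,y_+,y_-$ dominate $x_0$ and lie within distance $s$ of one another. By~\eqref{eq:overlap}, any two of their states have overlap at least $\exp(-s^2/2)$. In particular $\norm{x_{y_\pm}-x_0}^2\leq2-2\exp(-s^2/2)\leq s^2$, so $y_\pm\in\Nzero$.

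Since $\ip u{y_\pm}=\pm s\norm{u_\pm}^2$ and $0<\ip v{y_\pm}\leq\kappa_0+s\leq5\kappa_0/4$,
\[
 \pm\bigl(F_\phi(y_\pm)-\mu_0\bigr)
 =\frac{\kappa_0\sqrt{\chi_0}\,s\norm{u_\pm}^2}{\ip v{y_\pm}}
 \geq\frac{12\varepsilon}5\norm{u_\pm}^2 .
\]
Adding the two inequalities gives $F_\phi(y_+)-F_\phi(y_-)\geq12\varepsilon/5>2\varepsilon$.

Given a successful protocol with budget $k$, compare its output with the midpoint of these two targets. This distinguishes $x_{y_+}^{\otimes k}$ from $x_{y_-}^{\otimes k}$ with both error probabilities at most $\beta$. Helstrom's bound~\cite{helstrom} states that every test between two equally likely pure states of overlap $c$ errs with probability at least $\frac12\bigl(1-\sqrt{1-\abs c^2}\bigr)$. Hence
\[
 4\beta(1-\beta)\geq\ip{x_{y_+}}{x_{y_-}}^{2k}\geq\exp(-ks^2),
\]
which is the lower bound in~\eqref{eq:main}, because $s^2=9\varepsilon^2/\chi_0$.

Finally, the two sides of~\eqref{eq:main} have the stated order. On the right, $\chi_0/\varepsilon^2\geq144$ and $m(\beta)\leq18\log(1/\beta)+2$. On the left, the ratio of $\log\frac1{4\beta(1-\beta)}$ to $\log\frac1\beta$ is continuous and positive on $(0,1/3]$ and tends to $1$ as $\beta\to0$. \qed

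\section{Proof of Proposition~\ref{prop:variants}: Two variants}\label{app:variants}

Fix $q\in\Nzero$, keep $\delta=\varepsilon/\sqrt{8\chi_0}$, and write $r=\abs\zeta\geq3\kappa_0/4$. By~\eqref{eq:implication}, a block succeeds whenever $\abs{w-\zeta}\leq\delta$.

\paragraph{(i) No median.}
We use Bernstein's inequality~\cite[Chapter~2]{blm}. It states that an average of $n$ independent centered variables, each with variance at most $V$ and modulus at most $b$, exceeds $t$ in modulus with probability at most $2\exp(-nt^2/(2V+2bt/3))$. Apply it to the centered outcomes of $\sZ$ and of $\sX$, with
\[
 V=r^2,\qquad b=2,\qquad t=\frac{\delta r}{\sqrt2}=\frac{\varepsilon r}{4\sqrt{\chi_0}}\leq\frac{r^2}{36}.
\]
If both sample means are within $t$ of their expectations, then $\abs{M-\zeta^2}\leq\delta r$, and~\eqref{eq:root} gives $\abs{w-\zeta}\leq\delta$. The failure probability is therefore at most
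\[
 4\exp\left(-\frac{n\varepsilon^2}{16(2+1/27)\chi_0}\right)
 \leq4\exp\left(-\frac{n\varepsilon^2}{33\chi_0}\right)\leq\beta .
\]

\paragraph{(ii) The original settings.}
Measuring $C$ is equivalent to measuring $\sX$, and $\sZ=2D-\sX^2$. From an outcome $\eta\in\{0,1\}$ of $D$ and an outcome $\xi\in\{0,\pm1\}$ of $\sX$, obtained on separate copies, form $Y=2\eta-\xi^2+i\xi$. Then
\[
 \E Y=\zeta^2,\qquad \E\abs Y^2\leq\E[4\eta+2\xi^2]\leq6r^2 .
\]
Let $M$ now be the average of $n=\lceil6/\delta^2\rceil=\lceil48\chi_0/\varepsilon^2\rceil$ independent samples of $Y$, and define $T$ and $w$ as before. By Markov's inequality, $\abs{M-\zeta^2}\leq\sqrt3\,\delta r$ with probability at least $2/3$. On this event, \eqref{eq:root} gives $\abs{w-\zeta}\leq\sqrt3\,\delta\leq r/4$, so $\abs{w+\zeta}\geq7r/4>\sqrt3\,r$. The equality in~\eqref{eq:root} then yields $\abs{w-\zeta}\leq\delta$. The median step of Appendix~\ref{app:disc} applies unchanged. \qed

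\end{document}
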